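# Who Holds the Bridging Capital? Group Shares and a Majority Law in Non-opportunistic Evolving Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the evolving network model of Alaa, Ahuja and van der Schaar, an agent's bridging capital is its betweenness centrality, which they study by simulation. We ask what share of the total each social group holds in the long run. We answer this for non-opportunistic societies in which every agent wants at least two links, with any finite number of types and any levels of homophily. When some group accepts outsiders, the shares converge in probability to limits given by one explicit symmetric matrix. The formula yields a *majority law*. Suppose that a society has two groups, that one never links to outsiders, and that the other sometimes does but forms no more links per agent. Then the closed group holds more than half of all bridging capital, however small its fixed share of the population. More generally, when a group shrinks inside a fixed host society that has a type accepting outsiders, its long-run share tends to 0, 1/2 or 1, and we determine which.

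## 1 Introduction

People who lie on the routes between others can pass on, withhold and combine information. Since Burt [2], this advantage has been associated with brokers, who maintain ties to groups that would otherwise be separated. One therefore expects it to belong to the open-minded, and expects a small group that keeps to itself to have little of it.

Alaa, Ahuja and van der Schaar [1] give a model in which these expectations can be tested. Agents of several types arrive over time, meet one another, and link when it pays. Bridging capital is measured by betweenness centrality [3]. The authors of [1] regard betweenness as analytically intractable in general, and they simulate it. They find that a group whose homophily differs from that of the others becomes the most central. A tolerant group brokers between closed groups, and a closed group in a tolerant society becomes a "dominant coalition".

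### 1.1 A group perspective on bridging capital

We ask how dominant such a coalition is. What fraction of society's bridging capital does it hold, and how large must it be to hold most of it?

Under the conditions stated below, there is no minimum size. Informally, shortest paths have length of order $\log t$, so they have time to enter any group of positive population share. They spend their steps where the number of available routes grows fastest. A closed group places all of its links internally, so the growth rate of its internal routes does not depend on its size.

### 1.2 Preview of the results

All results concern non-opportunistic societies in which every agent wants at least two links. The network size $t$ tends to infinity with the population shares fixed.

**1- The division of bridging capital.** Section 3 gives the average betweenness of every group to leading order, including the constant. If all groups are closed, larger and less gregarious groups are more central per member, as observed in [1]. If some group accepts outsiders, this ranking of the closed groups changes. The more gregarious ones are now more central, and equally gregarious ones are equally central whatever their sizes.

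**2- The majority law.** Section 4.1 considers equally gregarious closed groups together with one open group whose members form no more links than theirs. The closed groups jointly hold more than half of the bridging capital, and more than their population share. The open group gains nothing to leading order from the structural holes between them.

**3- Small groups.** Section 4.2 lets a group's population share tend to zero inside a fixed host society with an open type. Its share of bridging capital tends to 0, 1/2 or 1. The outcome is decided by the number of own-type links on which its members insist.

### 1.3 Related works

The closest rigorous results concern the length of shortest paths. Van der Hofstad and Zhu [4] found typical distances in single-type preferential attachment graphs with finite degree variance, and Du, Gong, Li and Zhu [5] found the diameter. Distances in multi-type graphs with independent edges are treated in [6], [8]. Here we also need the type composition of shortest paths, in a growing network where an agent's links can be random in number and dependent in type.

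Group inequality under homophily has been analyzed for degrees [10], [11] and for spectral centralities [9]. Betweenness in growing networks has been studied rigorously for trees (see [12] and its references) and numerically beyond trees [13]. We know of no earlier form of the majority law.

Our proofs borrow several tools:

- path counting, and a random walk analysis of a truncated operator, from [4];
- finite-type approximation, from [6];
- joining polylogarithmic neighborhoods through later arrivals, from [5].

The matrix reduction in Appendix A is in the spirit of the Ihara–Bass formula [14]. For one type, our growth rate is the reciprocal of the percolation threshold of the growing $m$-out graph [7].

## 2 Model

We use the model of [1] with structural opportunism $\gamma_k=0$ for every type.

### 2.1 The birth and meeting processes

Agent $i$ is born at time $i$. Types $\theta_i$ are independent and take values in a finite set $\Theta$, with probabilities $p_k>0$. From birth until it is satisfied, an agent meets one other agent per period. That agent is chosen independently and uniformly among those alive whom it does not yet follow, if there are any. Let $G^t$ be the network at time $t$ and $\mathcal V_k^t$ its set of type-$k$ agents.

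### 2.2 The linking process

A type-$k$ agent with $N$ followees of its own type and $K$ of other types has utility
$$v_k(\alpha_k^sN+\alpha_k^dK)-c(N+K).$$
Here $c>0$, $\alpha_k^s\ge\alpha_k^d\ge0$, and $v_k$ is continuous, increasing and strictly concave, with marginal benefits that eventually fall below $c$. The agent links when doing so raises its utility.

By concavity there are thresholds $0\le\bar\beta_k\le\beta_k<\infty$. The agent accepts its own type while $\alpha_k^sN+\alpha_k^dK<\beta_k$, and other types while this sum is below $\bar\beta_k$. It is *satisfied* once the sum reaches $\beta_k$. The final sum lies in $[\beta_k,\beta_k+\alpha_k^s)$, so the final counts are bounded and obey
$$N=\lceil(\beta_k-\alpha_k^dK)/\alpha_k^s\rceil. \tag{1}$$

### 2.3 Gregariousness, homophily and profiles

The *gregariousness* $L_k=\lceil\beta_k/\alpha_k^s\rceil$ is the least number of links that can satisfy a type-$k$ agent. **We assume $L_k\ge2$ throughout.**

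Let $\bar L_k$ be the largest number of outsiders the agent is willing to accept, and let $m_k$ be the value of (1) at $K=\bar L_k$. The homophily index of [1] is $h_k=m_k/(m_k+\bar L_k)$. We call type $k$ *closed* if $h_k=1$ and *open* otherwise. An open agent accepts anyone as its first followee.

A satisfied agent's *profile* $\tau=(k;l_1,\dots,l_d)$ records its type and the types of its followees in order. We call the positions $1,\dots,d$ its *slots*. Let $\mathcal A_a\in\{\Theta,\{k\}\}$ be the set of types acceptable for slot $a$, given the earlier entries, and let $p(\mathcal A_a)$ be their total population share. Then
$$q(\tau)=\prod_{a=1}^d \frac{p_{l_a}}{p(\mathcal A_a)}$$
is a probability law on the finitely many feasible profiles of type $k$. We write $\mathbb E_k$ for its expectation.

## 3 Bridging capital and its division among groups

### 3.1 The limiting shares

As in [1], we ignore directions and set
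$$b_i^t=\sum_{u,v}\frac{\sigma_{uv}(i)}{\sigma_{uv}},\qquad \bar b_k^t=\frac1{|\mathcal V_k^t|}\sum_{i\in\mathcal V_k^t}b_i^t .$$
The first sum runs over ordered pairs of distinct connected agents other than $i$. There are $\sigma_{uv}$ shortest paths between $u$ and $v$ in $G^t$, of which $\sigma_{uv}(i)$ pass through $i$.

Let $M_{kl}=\mathbb E_k\#\{a:l_a=l\}$. For $x\in\mathbb R^\Theta$, put
$$\Delta_k(x)=(Mx)_k^2-\mathbb E_k\sum_{a\ne b}x_{l_a}x_{l_b}.$$
Define a symmetric matrix $H(z)$ by
$$x^{\mathsf T}H(z)x=\sum_kp_k\big[x_k^2-4zx_k(Mx)_k+4z^2\Delta_k(x)\big]. \tag{2}$$
For a single type with $L$ links, $H(z)$ equals $a_L(z)=1-4Lz(1-z)$. Its smaller root is $1/\nu_L$, where
$$\nu_L=2L+2\sqrt{L(L-1)}.$$

**Lemma 1.** *Suppose some type is open. There is a smallest $z_*>0$ at which $H$ is singular. We have $z_*<1/4$, and $H(z)$ is positive definite for $0\le z<z_*$. The kernel of $H(z_*)$ is spanned by a positive vector $x$, and $x-2z_*Mx$ is also positive. The numbers*
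$$s_k=p_k\big(x_k^2-4z_*^2\Delta_k(x)\big)$$
*are positive, and $\sum_k s_k=-z_*\,x^{\mathsf T}H'(z_*)x$.*

**Proof.** See Appendix A. ∎

Put $\nu=1/z_*$ and $\pi_k=s_k/\sum_ls_l$.

**Theorem 1** (Division of bridging capital). *Consider a non-opportunistic society with all $L_k\ge2$. The following limits hold in probability as $t\to\infty$.*

1. *If some type is open, then*
$$\frac{\bar b_k^t}{t\log t}\to\frac{\pi_k}{p_k\log\nu}.$$
*In particular, the share of all bridging capital held by type $k$ tends to $\pi_k$.*
2. *If all types are closed, then $\bar b_k^t/(t\log t)\to p_k/\log\nu_{L_k}$.*

**Proof.** See Appendix B. ∎

### 3.2 Open agents change the ranking of closed groups

Part 2 proves, for non-opportunistic societies, two observations in Section 5.1 of [1]. When all groups are closed, centrality rises with group size and falls with gregariousness. Neither comparison survives the presence of an open type, however rare.

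**Corollary 1** (Reversal of the ranking). *In Theorem 1(1), the per-member capital of a closed type $k$ is*
$$\frac{\pi_k}{p_k}=C_*\,\frac{1-4L_kz_*^2}{a_{L_k}(z_*)^2},$$
*where $C_*>0$ is common to all closed types. Within a given society, this is strictly larger for more gregarious closed types and equal for equally gregarious ones.*

**Proof.** See Appendix C. ∎

In an isolated group, extra links shorten paths and so reduce the need for intermediaries. Once the groups are connected, the same links attract paths between outsiders.

## 4 Closed groups and the dominant coalition

### 4.1 The majority law

**Theorem 2** (Closed groups hold the majority). *Consider a non-opportunistic society with all $L_k\ge2$, exactly one open type, and at least one closed type. Suppose that all closed types have gregariousness $L$ and that open agents never form more than $L$ links. Let $p\in(0,1)$ be the total population share of the closed types and $\pi_{\rm cl}$ their total limiting share of bridging capital. Then*
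$$\pi_{\rm cl}>\max\{1/2,\;p\}.$$
*Moreover, $\pi_{\rm cl}$ does not depend on how $p$ is divided among the closed types.*

**Proof.** See Appendix D. ∎

The open type may have any homophily index below one. For example, let everyone form two links and let the open type be indifferent to types. Evaluating the formula of Lemma 1 gives the following shares.

| Closed share of the population | 50% | 10% | 1% |
|---|---|---|---|
| Closed share of bridging capital | 86% | 66% | 55% |

A small closed group receives only an $O(p)$ fraction of all links, so its majority of the bridging capital comes with a small share of the popularity.

With several closed types, every path between two of them passes through an open agent. Even so, open agents are less central than average in the long run. Thus the conclusion of [1] that the group with the exceptional level of homophily is the most central does not hold in general. This does not contradict the simulations in [1], which are finite and include opportunistic types.

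### 4.2 Small groups: nothing, half or everything

Fix a *host* society with shares $\hat p_k$ and at least one open type. Let $\hat\nu$ be its value of $\nu$. Add a type $0$ with share $p$, and rescale the host shares to $(1-p)\hat p_k$. The new type may be open or closed. Let $m=m_0$ be the number of own-type links on which it insists. The formula for $\nu_m$ gives $\nu_0=0$ and $\nu_1=2$.

**Theorem 3** (The three limits). *If all types are non-opportunistic and have $L_k\ge2$, then*
$$\lim_{p\downarrow0}\pi_0=\begin{cases}0,&\nu_m<\hat\nu,\\ 1/2,&\nu_m=\hat\nu,\\ 1,&\nu_m>\hat\nu.\end{cases}$$

**Proof.** See Appendix E. ∎

If the host is a single type of gregariousness $L$, the three cases are $m<L$, $m=L$ and $m>L$. Hence the constant $1/2$ in Theorem 2 is sharp. One additional internal link per member takes a vanishing closed group from half of the bridging capital to all of it.

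## 5 Conclusions

In non-opportunistic societies with at least two links per agent, the long-run division of bridging capital can be computed from the linking preferences and population shares. A small group's share is decided by its internal links, and it can exceed one half at any population share.

These are limits in which $t\to\infty$ first. Path lengths grow only logarithmically, so we expect slow convergence, especially for small groups. Opportunistic societies remain open, because the choices of different agents are then dependent.

## Appendix A: Proof of Lemma 1

A path can leave an agent through one of that agent's slots (an *out-step*) or through a slot of one of its followers (an *in-step*). A *state* $(\tau,a)$ records the current agent's profile and which of its slots was used to arrive, with $a=0$ after an out-step.

For $\tau=(k;l_1,\dots,l_d)$ and $\tau'=(k';l'_1,\dots,l'_{d'})$, define
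$$
\begin{aligned}
T[(\tau,a),(\tau',0)]&=2q(\tau')\,\#\{b\ne a:l_b=k'\},\\
T[(\tau,a),(\tau',b)]&=2q(\tau')\,\frac{p_{k'}}{p_k}\,\mathbf 1\{l'_b=k\},\qquad b\ge1 .
\end{aligned}
$$

**The matrix $T$ is primitive.** Let $\tau_k$ be the profile of type $k$ with only own-type followees. Every state of type $k$ leads to $(\tau_k,1)$. This state has a loop and, since $L_k\ge2$, leads to every $(\tau,0)$ of type $k$. An open type can put any type in its first slot, so it communicates with all types in both directions. Finally, $(\tau',b)$ is reached from any state of type $l'_b$.

**Reduction to $H$.** For positive weights $w=(w_k)$, let $T_w$ be $T$ with each column of type $k$ multiplied by $w_k$. Let $\rho(w)$ be its Perron root. Given $z>0$ and a solution of $f=zT_wf$, put
$$x_k=w_k\mathbb E_kf(\tau,0),\qquad y_l=\frac{2z}{p_l}\sum_kp_kw_k\mathbb E_k\sum_{b:\,l_b=l}f(\tau,b).$$
The equation for $f$ reads $f(\tau,a)=y_k+2z\sum_{b\ne a}x_{l_b}$. Substituting this back gives $y_k=x_k/w_k-2z(Mx)_k$ and
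$$p_ly_l-2z\sum_kp_kw_k\,\mathbb E_k\sum_{b:\,l_b=l}\Big(y_k+2z\sum_{a\ne b}x_{l_a}\Big)=0. \tag{A.1}$$
Conversely, a solution $(x,y)$ of these two equations defines a solution $f$, from which it is recovered.

After eliminating $y$, the left side of (A.1) is $(H_w(z)x)_l$, where $H_w(z)$ is the symmetric matrix of the form
$$\sum_kp_k\big[x_k^2/w_k-4zx_k(Mx)_k+4z^2w_k\Delta_k(x)\big].$$
So $\ker H_w(z)$ is isomorphic to $\ker(I-zT_w)$.

Take $w=\mathbf 1$. Perron–Frobenius gives $z_*=1/\rho(\mathbf 1)$, a one-dimensional kernel, and positive $x$ and $y$. Since $H(0)$ is positive definite, so is $H(z)$ for $z<z_*$. At a type minimizing $x_k$ we have $x_k>2z_*(Mx)_k\ge4z_*x_k$, so $z_*<1/4$.

Also $s_k\ge p_k(x_k^2-4z_*^2(Mx)_k^2)>0$. The expression for $\sum_k s_k$ follows from (2) and $x^{\mathsf T}H(z_*)x=0$. ∎

For later use, differentiate $H_w(1/\rho(w))\,x(w)=0$ with respect to $w_k$ at $w=\mathbf 1$, and multiply by $x^{\mathsf T}$. This gives
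$$\frac{\partial\log\rho}{\partial w_k}(\mathbf 1)=\pi_k. \tag{A.2}$$

## Appendix B: Proof of Theorem 1

Condition on a type sequence whose empirical frequencies converge to $(p_k)$. Almost every sequence has this property, so it suffices to prove the theorem conditionally. Different agents now form their links independently. The letters $c,C$ denote positive constants that may depend on the sequence. Until the last paragraph, assume that some type is open.

### B.1 The links of one agent

Call agent $j$ *prompt* if it is satisfied by time $j+j^{1/4}$.

**Lemma B.1.**

1. *Every agent is almost surely satisfied eventually, and $j$ fails to be prompt with probability at most $Ce^{-cj^{1/4}}$. Given its past, its next link goes to a specified agent with probability at most $C/j$.*
2. *Let $u_1,\dots,u_d\ne j$ be distinct agents that would give $j$ the profile $\tau$. Uniformly as $j\to\infty$, the probability that this is the ordered list of followees of $j$ is at most*
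$$(1+o(1))\,q(\tau)\prod_a(p_{l_a}j)^{-1}.$$
*If all $u_a<j$, the probability that $j$ has this list and is prompt is at least $1-o(1)$ times this expression.*

**Proof.** At all sufficiently late times, each meeting of an unsatisfied agent produces a link with probability at least $\min_kp_k/2$. Boundedly many links are needed, which gives the statements on time.

Given the past and the time of the $a$th link, its target is uniform among the acceptable agents. There are at least $(1-o(1))p(\mathcal A_a)j$ of these, and at most $(1+o(1))p(\mathcal A_a)j$ up to time $j+j^{1/4}$. Multiply over $a$. For the lower bound, also require each waiting time to be at most $j^{1/4}/d$, which has conditional probability $1-o(1)$. ∎

### B.2 Counting paths

Let $\mathcal R_J$ be the event that all agents $j>J$ are prompt and all agents $j\le J$ are satisfied by time $2J$. By Lemma B.1 and Borel–Cantelli, $\mathbb P(\mathcal R_J)\to1$ as $J\to\infty$.

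**Lemma B.2.** *Fix positive weights $w$ and $\rho'>\rho(w)$. For every large $J$ there is $C$ such that, for all $r,t$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal R_J}\sum_{u_0,\dots,u_r}\prod_{i=1}^rw_{\theta_{u_i}}\Big]\le Ct(\rho')^r,$$
*where the sum is over self-avoiding paths in the undirected version of $G^t$.*

**Proof.** Fix $\epsilon>0$. Put
$$g(j,u)=\begin{cases}(p_{\theta_u}j)^{-1}\mathbf 1\{u\le j+j^{1/4}\},&j>J,\\ \eta\,\mathbf 1\{u\le2J\},&j\le J.\end{cases}$$
Choose $J$ large and then $\eta>0$ small. Partial summation gives, for all agents $u$ and types $k$,
$$
\sum_{v:\,\theta_v=k}\frac{g(u,v)}{\sqrt v}\le\frac{2(1+\epsilon)}{\sqrt u},\qquad
\sum_{v:\,\theta_v=k}\frac{g(v,u)}{\sqrt v}\le\frac{p_k}{p_{\theta_u}}\,\frac{2(1+\epsilon)}{\sqrt u}. \tag{B.1}
$$

Label a path with the profiles $\tau_i$ of its agents and with the owner and slot of each edge. No slot is used twice. Sum Lemma B.1(2) over the unused slots and use independence. The probability that the labelled path occurs together with $\mathcal R_J$ is then at most
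$$C(1+\epsilon)^r\prod_{i=0}^rq(\tau_i)\prod_{\text{path links }j\to u}g(j,u).$$
The constant absorbs the factors of the agents $j\le J$, each of which appears at most once.

Multiply by the weights and by $\sqrt{t/u_r}\ge1$. Sum over $u_r,\dots,u_1$ using (B.1), and over the labels. Each step contributes at most $(1+\epsilon)^2$ times the corresponding entry of $T_w$. The result is at most
$$C\sqrt{t/u_0}\,(1+\epsilon)^{2r}\rho(w)^r .$$
Sum over $u_0\le t$, and take $\epsilon$ small. ∎

### B.3 Restricting to a window of birth dates

For $\delta>0$, define a matrix on pairs $(i,\sigma)$, where $i\in\mathbb Z$ and $\sigma$ is a state:
$$\mathcal T[(i,\sigma),(i',\sigma')]=\tfrac12(1-e^{-\delta})\,T[\sigma,\sigma']\times
\begin{cases}e^{(i'-i)\delta},&\text{out-step and }i'<i,\\ 1,&\text{in-step and }i'>i,\\ 0,&\text{otherwise.}\end{cases}$$
Let $\mathcal T_R$ be its restriction to $|i|\le R$, and put $o_k=(0,(\tau_k,1))$.

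**Lemma B.3.** *For $1<\lambda<\nu$ there are $\delta,\ell,R$ with $\mathcal T_R^\ell[o_k,o_l]>\lambda^\ell$ for all types $k,l$.*

**Proof.** Let $f$ be the right Perron vector of $T$. Let $X$ be the Markov chain with transition probabilities $T[\sigma,\sigma']f(\sigma')/(\nu f(\sigma))$. Let $Y$ start at $0$, move left at out-steps and move right at in-steps. Its step lengths are independent, and length $n\ge1$ has probability proportional to $e^{-n\delta/2}$.

Both nonzero cases in the definition of $\mathcal T$ equal $e^{(i'-i)\delta/2}e^{-|i'-i|\delta/2}$, and the first factor telescopes. Hence
$$\mathcal T^\ell[(0,\sigma),(0,\sigma')]=(c_\delta\nu)^\ell\,\frac{f(\sigma)}{f(\sigma')}\,\mathbb P_\sigma(X_\ell=\sigma',\,Y_\ell=0), \tag{B.2}$$
where $c_\delta=(1-e^{-\delta})/(2(e^{\delta/2}-1))\to1$ as $\delta\to0$.

We claim that $Y$ has zero stationary drift. Expand $\operatorname{tr}T^n$ over closed walks labelled with profiles and slots. A walk has a factor $p_kq(\tau)$ for each position and a factor $2/p_l$ for each link whose target has type $l$. Reversal preserves this weight and exchanges in-steps with out-steps. So if in-steps are weighted by $e^s$ and out-steps by $e^{-s}$, the Perron root is even in $s$. Its logarithmic derivative at $0$ is the stationary frequency of in-steps minus that of out-steps. This proves the claim.

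Thus $Y_n/n\to0$ in probability. By primitivity there is a fixed $n_0$ such that any two states are joined by an $n_0$-step walk containing both kinds of step. Along it, any prescribed displacement $y$ has probability at least $ce^{-\delta|y|/2}$. Using the last $n_0$ steps to return to $0$, we find that the probability in (B.2) is $e^{-o(\ell)}$.

Choose $\delta$ with $c_\delta\nu>\lambda$, then $\ell$ large, and then $R$ large by monotone convergence. ∎

### B.4 Constructing short paths

**Lemma B.4.** *For $1<\lambda<\nu$ there is $\zeta\in(0,1/2)$ with the following property. Let $Z$ be a set of at most $t^{1/3}$ agents. Let $S,S'\subset Z\cap[1,\zeta t]$ each have at least $\log^2t$ elements. With probability $1-o(t^{-2})$, uniformly in these sets, the links formed by time $t$ by agents outside $Z$ join $S$ to $S'$ in at most $\log_\lambda t+3$ steps.*

**Proof.** Take $\delta,\ell,R$ from Lemma B.3. Put $t_i=\frac t2e^{(i-R-1)\delta}$. The *cells* $(t_i,t_{i+1}]$, for $|i|\le R$, partition a window $W=(\zeta t,t/2]$. This defines $\zeta$.

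*Independent slots.* Independently give each $j\in W\setminus Z$ a profile $\tau$ of its type with probability $(1-o(1))q(\tau)$, and otherwise ignore it. Given the profiles, let all slots be independent, with slot $a$ of $j$ uniform among the older agents of type $l_a$.

These links can be coupled to lie in $G^t$. Lemma B.1(2) gives this for sampling without replacement, and a sample with replacement can be coupled to be a subset of one without replacement.

With probability $1-o(t^{-2})$, each cell $i$ contains $(1+o(1))p_kq(\tau)(t_{i+1}-t_i)$ agents of each profile $\tau$ of type $k$. Condition on such profiles.

*One step.* We maintain a current generation $A$ and a set $U$ of untouched agents. Initially $U$ contains all agents that were given a profile. Each member of $A$ has a label $(i,(\tau,a))$, consisting of its cell and state. Its slots other than $a$ are *spare*.

A step has two parts:

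1. For each slot of each agent in $U$, ask whether it points into $A$. A positive answer is a *hit* on the slot's owner.
2. Reveal the spare slots of $A$. Each one that lands in $U$ is a *hit* on its target.

Remove all hit agents from $U$. Those hit exactly once form the next generation $A'$, with labels determined by their hits.

Given the history, the slots of $U$ and the spare slots of $A$ are independent. Each is uniform on its original range with the earlier generations deleted.

Suppose that $|A|\le n\le\eta t$ and that at most $\eta t$ agents have been touched, where $\eta$ is small. Each remaining target of a slot then has at least its original probability, and at most $C/t$. The number of hits with label $\chi'$ is a sum of independent indicators. By the cell counts, its mean is at least
$$(1-C\eta-o(1))\sum_\chi|A_\chi|\,\mathcal T_R[\chi,\chi'],$$
where $A_\chi$ is the part of $A$ with label $\chi$. The total number of hits has mean at most $Cn$.

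Repeated hits are rare. The number of agents with two or more slots into $A$ is a sum of independent indicators with mean at most $Cn^2/t\le C\eta n$. While there are at most $Cn$ hits, each successive spare slot lands on an already hit agent with conditional probability at most $C\eta$. These constants $C$ do not depend on $\eta$.

Given $\epsilon>0$, take $\eta$ small. Chernoff bounds show that, except with probability $O(e^{-cn})$, at most $Cn$ agents are hit and
$$|A'_{\chi'}|\ge\sum_\chi|A_\chi|\,\mathcal T_R[\chi,\chi']-\epsilon n\quad\text{for all }\chi'. \tag{B.3}$$

*Iteration.* Let $k$ and $l$ be most frequent types in $S$ and $S'$ respectively. Perform one step from $A=S$, with no spare slots. The same estimates give at least $c\log^2t$ agents with label $o_k$, except with probability $O(e^{-c\log^2t})$.

If $\epsilon$ is small enough, (B.3) and Lemma B.3 show that $\ell$ steps turn $n$ agents with label $o_k$ or $o_l$ into at least $\lambda^\ell n$ agents with label $o_l$. Keep exactly $\lceil\lambda^\ell n\rceil$ of them and repeat.

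The sizes grow geometrically, so the number of touched agents is $O(n+t^{1/3})$. We can therefore continue until $n\ge\eta't$, for a constant $\eta'>0$. This takes at most $\log_\lambda t$ steps and fails with probability $o(t^{-2})$.

Finally, each type-$l$ agent in $(t/2,3t/4]\setminus Z$ independently links by time $t$ to both the last generation and $S'$ with probability at least $c\log^2t/t$, by Lemma B.1(2). At least one does so with probability $1-o(t^{-2})$. ∎

**Lemma B.5.** *Fix $1<\lambda<\nu$. With probability tending to one, there is a set $B$ of at most $t^{1/3}$ agents such that any two agents of $G^t$ outside $B$ are within distance $D^+=\log_\lambda t+O(\log\log t)$.*

**Proof.** Put $r=\lceil3\log\log t\rceil$. From an agent $v\le t-t^{1/4}$, explore a binary tree to depth $r$ by following each agent's first two links. Stop with *failure* if an examined agent is not prompt, or if one of these two followees is younger than it or has already been seen.

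By Lemma B.1(1), examining $j$ causes failure with conditional probability at most $C2^rj^{-3/4}$. Each of its two followees $u$ satisfies
$$\mathbb E\big[u^{-3/4}\mathbf 1\{u<j\}\big]\le Cj^{-3/4}.$$
Iterating along each branch and summing, the failure probability is at most $C^rv^{-3/4}$.

Now consider the $2^{r-1}$ agents examined last. Each one causes failure or has its first followee in $[1,\zeta t]$ with conditional probability at least $\zeta/2$. Since $2^r/\log^2t\to\infty$, the exploration either fails or finds at least $\log^2t$ agents in $[1,\zeta t]$, except with probability $o(t^{-2})$.

Let $B$ consist of the agents whose exploration does not produce such a set, together with those born after $t-t^{1/4}$. Then $\mathbb E|B|\le t^{1/4}(\log t)^{O(1)}$, so $|B|\le t^{1/3}$ with probability tending to one.

For a pair $u,v$, condition on both explorations and let $Z$ contain all agents seen in them. The lists of agents outside $Z$ retain their independent laws. Apply Lemma B.4 when both explorations succeed, and take a union bound over pairs. ∎

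### B.5 Completion of the proof

The sum $\sum_{i\in\mathcal V_k^t}b_i^t$ equals the sum, over ordered connected pairs, of the average number of interior type-$k$ agents on their shortest paths. Put $D=\log_\nu t$ and fix a small $\xi>0$.

Call a path of length $r$ *atypical* if the number of type-$k$ agents among $u_1,\dots,u_r$ differs from $\pi_kr$ by more than $\xi r$. Take $w_k=e^{\pm s}$ and all other weights equal to $1$. By (A.2),
$$\rho(w)=\nu\exp(\pm s\pi_k+O(s^2)).$$
For small $s>0$, Lemma B.2 therefore bounds the expected number of atypical paths of length $r$ on $\mathcal R_J$ by $Ct\lambda_0^r$, for some $\lambda_0\in(1,\nu)$ that does not depend on $J$.

Choose $\lambda\in(\lambda_0,\nu)$ so that $D^+\le(1+\xi)D$ for large $t$. On $\mathcal R_J$, the expected number of atypical paths of length at most $D^+$ is $O(t^{2-c})$. Lemma B.2 with $w=\mathbf 1$ gives the same bound for all paths of length at most $(1-\xi)D$.

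Apply Markov's inequality and Lemma B.5, and then let $J\to\infty$. With probability tending to one, all but $o(t^2)$ pairs outside $B$ are at distance $(1\pm\xi)D$ and have no atypical shortest path. The other pairs outside $B$ contribute $o(t^2\log t)$.

Every shortest path has length at most $D^++|B|$, because its first and last agents outside $B$, if any, are within distance $D^+$. Pairs that meet $B$ thus contribute at most $2t|B|(D^++|B|)=o(t^2)$.

Letting $\xi\to0$ gives
$$\sum_{i\in\mathcal V_k^t}b_i^t=(\pi_k+o_{\mathbb P}(1))\,t^2\log_\nu t,$$
which proves part 1.

If all types are closed, no link joins different types. Apply the same argument to the agents of type $k$ alone. The corresponding block of $T$ is primitive, and its Perron root is $\nu_{L_k}$ by the reduction in Appendix A. The only change is that there are $(1+o(1))p_k^2t^2$ ordered pairs. This proves part 2. ∎

## Appendix C: Proof of Corollary 1

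Write $z=z_*$, and use (A.1) with $w=\mathbf 1$ for a closed type $l$. Here $y_l=(1-2zL_l)x_l$. The first term of (A.1) and the summand $k=l$ together give $p_la_{L_l}(z)x_l$. Other closed types contribute nothing.

An open agent treats all outsiders alike. Replacing an entry $l_b=l$ of its profile by another closed type $l'$ therefore multiplies $q(\tau)$ by $p_{l'}/p_l$. So the open types contribute $-p_l\Gamma$, where $\Gamma>0$ does not depend on $l$. Hence
$$a_{L_l}(z)\,x_l=\Gamma. \tag{C.1}$$
In particular, $a_{L_l}(z)>0$. Since $\Delta_l(x)=L_lx_l^2$, the stated formula follows. Finally,
$$\frac{1-4Lz^2}{a_L(z)^2}=\frac1{a_L(z)}+\frac{4Lz(1-2z)}{a_L(z)^2}$$
is strictly increasing in $L$ as long as $a_L(z)>0$. ∎

## Appendix D: Proof of Theorem 2

Write $z=z_*$ and $a=a_L(z)$. By (C.1), the null vector is constant on the closed types. Normalize that value to $1$, and let $x>0$ be its value on the open type. Since $a>0$ and $z<1/4$, we have $z<1/\nu_L$. As $\nu_L/(L+1)$ increases with $L$,
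$$\omega:=z(L+1)<3/\nu_2<0.44 .$$

**The equations.** Let $N$ and $K$ be an open agent's numbers of own-type and other followees under $q$. Put
$$n=\mathbb EN,\quad \kappa=\mathbb EK,\quad V=\operatorname{Var}N,\quad \varrho=\operatorname{Cov}(N,K),\quad u=\kappa-\operatorname{Var}K .$$
We use four facts.

- Since $N+K\le L$, we have $L-n\ge\kappa$ and $V\le n(L-n)$.
- Each link goes to a closed type with conditional probability at most $p$, so $0<\kappa\le Lp$.
- By (1), $N$ is a nonincreasing function of $K$, so $\varrho\le0$.
- We have $u=\kappa^2-\mathbb E[K(K-1)]\le\kappa^2$.

For the open type, $\Delta=(n-V)x^2-2\varrho x+u$. Put $d=1-4nz(1-z)-4z^2V$. On vectors with value $x_{\rm c}$ on the closed types and $x_{\rm o}$ on the open type, the form (2) is
$$pa\,x_{\rm c}^2+(1-p)\big[d\,x_{\rm o}^2-4z(\kappa+2z\varrho)x_{\rm o}x_{\rm c}+4z^2u\,x_{\rm c}^2\big].$$
As a function of $z$, this restricted form first becomes singular at $z_*$. It does not depend on how $p$ is divided. Hence neither do $z_*$, $x$ and $\pi_{\rm cl}$.

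The equations for its null vector $(1,x)$ give
$$dx=2z(\kappa+2z\varrho),\qquad pa=(1-p)(dx^2-4z^2u). \tag{D.1}$$
We also have
$$d-a=4z(1-z)(L-n)-4z^2V\ge4z(L-n)(1-z-zn)\ge4z\kappa(1-\omega). \tag{D.2}$$

**More than one half.** We first show that $(1-p)x^2<p$. Otherwise $x^2\ge p$, and (D.1) gives
$$(d-a)x^2\le4z^2u\le4z^2\kappa^2.$$
By (D.2), $d-a\ge2z\kappa$. Hence $x^2\le2z\kappa\le2zLp<p$, a contradiction.

Put $A=4Lz(1-2z)$ and $A'=4nz(1-2z)+8z^2V$. Then
$$A-A'\ge4z(L-n)(1-2z-2zn)\ge0.$$
The total weight of the closed types in Lemma 1 is
$$s_{\rm cl}=p(1-4Lz^2)=pa+pA.$$
By (D.1), the weight of the open type is
$$s_{\rm op}=(1-p)(x^2-4z^2\Delta)=pa+(1-p)(A'x^2+8z^2\varrho x).$$
Therefore
$$s_{\rm cl}-s_{\rm op}\ge A\big(p-(1-p)x^2\big)>0,$$
and $\pi_{\rm cl}>1/2$.

**More than the population share.** By (D.1) and (D.2), $x\le1/(2(1-\omega))<1$. Put $\mu=nx+\kappa$. All coordinates of the null vector are at most $1$, so the definition of $\Delta$ gives
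$$-\Delta\le(L-1)\mu-\mu^2\le(L-1)^2/4.$$
Consequently,
$$x^2-4z^2\Delta+4Lz^2\le\frac1{4(1-\omega)^2}+\omega^2<0.798+0.194<1.$$
This says that $s_{\rm op}/(1-p)<s_{\rm cl}/p$. Hence $\pi_{\rm cl}>p$. ∎

## Appendix E: Proof of Theorem 3

Hats denote quantities of the host society. The entries of $H(z)$ are polynomials in $p$ and $z$. Under $q$, a type-$0$ agent has exactly $m$ own-type followees with probability $1-O(p)$. A host agent has at least one type-$0$ followee with probability $O(p)$, and at least two with probability $O(p^2)$.

Use the coordinates $v_0=\sqrt p\,x_0$ and $v'=(x_k)_{k\ne0}$. Uniformly for $0\le z\le1$, the form (2) has matrix
$$\begin{pmatrix}a_m(z)&\sqrt p\,\psi(z)^{\mathsf T}\\ \sqrt p\,\psi(z)&\hat H(z)\end{pmatrix}+O(p), \tag{E.1}$$
where $\psi_k(z)=\lim_{p\to0}H_{0k}(z)/p$.

Put $z_0=1/\max\{\nu_m,\hat\nu\}$. Since $\hat\nu>4$, the inequality $\nu_m\ge\hat\nu$ forces $m\ge2$, and then $1/\nu_m$ is a simple root of $a_m$. Together with Lemma 1, this shows that the limit of (E.1) is positive definite on $[0,z_0)$ and has a negative direction just beyond $z_0$. Hence $z_*\to z_0$.

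Normalize the null vector so that $v_0^2+|v'|^2=1$. The same estimates give
$$s_0=(1-4mz_0^2)v_0^2+o(1),\qquad \sum_{k\ne0}s_k=\sum_{k\ne0}\hat p_k\big(v_k^2-4z_0^2\hat\Delta_k(v')\big)+o(1). \tag{E.2}$$
Let $\phi$ be the host's positive unit null vector.

**Unequal rates.** If $\nu_m>\hat\nu$, then $(v_0,v')\to(1,0)$ and $1-4mz_0^2>0$, so $\pi_0\to1$. If $\nu_m<\hat\nu$, then $(v_0,v')\to(0,\phi)$, so $\pi_0\to0$ by (E.2) and Lemma 1.

**Equal rates.** Suppose $\nu_m=\hat\nu$. We first show that $c_0=-\psi(z_0)\cdot\phi$ is positive. Evaluate the left side of (A.1) at $l=0$, $w=\mathbf 1$, $z=z_0$ and $x=(0,\phi)$, with $y=x-2z_0Mx$. It is at most
$$p(1-2z_0M_{00})y_0-2z_0\sum_{k\ne0}p_kM_{k0}y_k .$$
Here $y_0\le0$ and $2z_0M_{00}\to2z_0m<1$. For $k\ne0$, the value $y_k$ has a positive limit by Lemma 1. An open host type has $M_{k0}\ge p$. The expression is therefore at most $-cp$ for some $c>0$, so $c_0>0$.

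Put
$$\varepsilon=z_0-z_*,\qquad \alpha=\phi\cdot v',\qquad A_0=-a_m'(z_0)>0,\qquad A_1=-\phi^{\mathsf T}\hat H'(z_0)\phi>0 .$$
The host rows of (E.1) show that $v'-\alpha\phi\to0$. The first row, and the host rows multiplied by $\phi^{\mathsf T}$, give
$$\varepsilon\,(A_0v_0+o(1))=\sqrt p\,(c_0\alpha+o(1)),\qquad \varepsilon\,(A_1\alpha+o(1))=\sqrt p\,(c_0v_0+o(1)).$$

Pass to any subsequence along which $(v_0,\alpha)$ converges and the unit vector in the direction $(\varepsilon,\sqrt p)$ converges to some $(e_1,e_2)$. In the limit,
$$e_1A_0v_0=e_2c_0\alpha,\qquad e_1A_1\alpha=e_2c_0v_0,\qquad v_0^2+\alpha^2=1.$$
Since $c_0>0$, we must have $e_1\ne0$. Multiplying the first equation by $v_0$ and the second by $\alpha$ gives $A_0v_0^2=A_1\alpha^2$.

By Lemma 1 and $a_m(z_0)=0$, the two quantities in (E.2) tend to $z_0A_0v_0^2$ and $z_0A_1\alpha^2$. These are equal and positive, so $\pi_0\to1/2$. ∎
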